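\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newcommand{\nrm}[1]{\lVert #1\rVert_\infty}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\kd}{k^{\mathrm d}}
\newcommand{\ki}{k^{\mathrm I}}
\newcommand{\Vn}{V^{\mathrm{nom}}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\inj}{\mathrm{inj}}

\title{Sharp Worst-Case Static Errors of Distributed Secondary Frequency Control in Linearized MTDC Systems with Uniform Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how large the static errors can be when $n$ asynchronous AC systems share frequency reserves through a multi-terminal HVDC grid. We study the linearized model and the distributed secondary controller of Andreasson et al., with uniform gains and connected undirected graphs. Their error bounds require an infinite consensus gain, and those for frequency and power sharing grow at least linearly in $n$. For every finite consensus gain, we show that the worst case over all graphs and unit-bounded disturbances is governed by the ratio $\kappa$ of the converter frequency gain to the generator droop gain. The normalized frequency, voltage and power sharing errors tend to $2/(1-\kappa)$ if $\kappa<1$, are asymptotic to $\ln n/\ln\ln n$ if $\kappa=1$, and have exact order $n^{1/p}$ if $\kappa>1$. Here $p>2$ solves an explicit scalar equation. We also give bounds for a fixed grid under a small-gain condition. Finally, we show that adding a local voltage term to the integrator gives bounds independent of both graphs for every $\kappa$, under a local condition on the integral gain.
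\end{abstract}

\section{Introduction}

A multi-terminal high-voltage direct current (MTDC) grid allows AC systems that are not synchronized to support each other after a loss of generation. Power moves through such a grid only if the DC voltages differ, so fair sharing of reserves has to be weighed against voltage regulation. Operating limits apply to every converter and every AC area individually. The relevant measure of static performance is therefore the largest error over all terminals, and it is natural to ask how this error behaves as the grid grows.

In \cite{primary}, Andreasson et al.\ bound the static errors of a decentralized droop controller. In \cite{source}, they add a secondary layer of distributed averaging integrators, prove global stability of the linearized system, and obtain smaller bounds for uniform gains. These bounds however concern the limit of infinite consensus gain, in which the communication graph drops out of the problem. Moreover, the frequency and power sharing bounds contain a term proportional to $n-1$, where $n$ is the number of terminals.

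In \cite{coord,journal}, the converters are given a second communication layer, whose Laplacian is proportional to that of the DC grid. Nominal frequency and optimal sharing are then attained in the limit of a vanishing gain ratio. In \cite{watson}, local convergence to optimal sharing is shown for hybrid AC/DC networks, using non-local voltage information. Exact sharing however fixes the DC voltage differences, which can be of order $n^2$. Scalability of MTDC voltage control is studied in \cite{h2} in terms of $\mathcal H_2$ norms, which aggregate the errors of all terminals. For AC networks, stability of distributed averaging is known under delays \cite{schiffer} and for general plant models \cite{simpson}. To our knowledge, the worst-case terminal error of the controller in \cite{source} has not been determined for any finite consensus gain.

In this paper we determine its growth with $n$, under the modeling assumptions of \cite{source}. Let $\kappa$ be the ratio of the converter frequency gain to the generator droop gain. Our main result, Theorem~\ref{th:main}, shows that the errors are bounded uniformly over all grids and communication graphs if and only if $\kappa<1$. It gives the best constant for $\kappa<1$, the exact asymptotics for $\kappa=1$, and the exact order for $\kappa>1$. The order is always below $\sqrt n$. For a fixed grid, we extend the bounds of \cite{source} to finite gains satisfying a small-gain condition, replace the term $n-1$ by $1$, and correct their dependence on the disturbance. We also remove the growth with $n$ by a local modification of the controller, provided that the integral gain is not too large.

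The paper proceeds as follows. Section~\ref{sec:prel} collects notation, and Section~\ref{sec:model} states the model and the objective. Section~\ref{sec:known} recalls the controller and the bounds of \cite{source}. Section~\ref{sec:main} contains our results. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

All graphs are undirected, with vertices $1,\dots,n$, $n\ge2$, and positive edge weights. The eigenvalues of a weighted Laplacian $\mathcal L$ are $0=\lambda_1(\mathcal L)\le\dots\le\lambda_n(\mathcal L)$. The identity matrix is $I$ and the vector of ones is $1_n$. For $z\in\mathbb R^n$ we put $\osc z=\max_i z_i-\min_i z_i$, so that $\nrm z\le\osc z$ whenever $1_n^Tz=0$. Scalar functions act on vectors entrywise. We define
\[
\chi(\mathcal L)=\min\Big\{1,\ \sum_{i=2}^n\frac1{1+\lambda_i(\mathcal L)}\Big\}.
\]
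The following lemma collects elementary facts. The bound on $\osc$ is an estimate of Dobrushin's ergodicity coefficient \cite{seneta}.

\begin{lemma}\label{lem:res}
Let $\mathcal L$ be a weighted Laplacian and $H=(I+\mathcal L)^{-1}$. Then $H$ is doubly stochastic, and
\[
\nrm{Hz}\le\nrm z,\qquad \osc(Hz)\le\chi(\mathcal L)\osc z,\qquad \phi(z)^T\mathcal Lz\ge0
\]
for all $z\in\mathbb R^n$ and all nondecreasing functions $\phi$.
\end{lemma}

\begin{proof}
Clearly $H$ is symmetric and $H1_n=1_n$. Its $k$th column $h$ satisfies $h+\mathcal Lh=e_k$, the $k$th unit vector. At a smallest entry, $(\mathcal Lh)_i\le0$, so $h\ge0$. At a largest entry, $(\mathcal Lh)_i\ge0$ and $h_i>0$, so $i=k$. Thus $0\le H_{ik}\le H_{kk}$, and the first inequality follows.

For the second, shift $z$ so that its entries lie in $[0,\osc z]$. Then $(Hz)_i-(Hz)_j\le\osc z\sum_k\max\{H_{ik}-H_{jk},0\}$. The sum is at most $\sum_kH_{ik}=1$, and at most $\sum_k(H_{kk}-H_{jk})=\operatorname{tr}H-1$.

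For the third, each edge $\{i,j\}$ contributes its weight times $(z_i-z_j)(\phi(z_i)-\phi(z_j))\ge0$.
\end{proof}

For $p\ge2$, let
\begin{equation}\label{eq:Mp}
M_p=\max_{0\le\tau\le1}\frac{\tau-\tau^{p-1}}{1+\tau^p}.
\end{equation}
This constant is known as the numerical radius of the rotation by a right angle in the real two-dimensional $\ell_p$ space \cite{mm,mmp}. For fixed $\tau\in(0,1)$, the quotient increases strictly from $0$ to $\tau$ as $p$ goes from $2$ to $\infty$. Hence the continuous function $M_p$ increases strictly from $0$ to $1$. For $p>2$, the maximum is attained in $(0,1)$.

\section{Model and problem setup}\label{sec:model}

We use the model of \cite{source}, written in deviations from a nominal steady state. Terminal $i$ has DC voltage deviation $\hat V_i$, and is attached to an AC area with frequency deviation $\hat\omega_i$. With the power--current relation linearized at the voltage $\Vn>0$, the dynamics are
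\begin{align}
C_i\dot{\hat V}_i&=-(\mathcal L_R\hat V)_i+P_i^\inj/\Vn,\label{eq:V}\\
m_i\dot{\hat\omega}_i&=P_i^\gen+P_i-P_i^\inj .\label{eq:w}
\end{align}
Here $C_i>0$ is a capacitance, $m_i>0$ is an inertia, and $\mathcal L_R$ is the Laplacian of the MTDC grid, weighted by the inverse line resistances $1/R_{ij}$. The inputs are the generation $P_i^\gen$ and the converter injection $P_i^\inj$. The constant disturbance $P$, called $P^m$ in \cite{source}, has mean $\bar P=1_n^TP/n$ and range $\Delta=\osc P$.

\begin{objective}[\cite{source}]\label{obj}
For given tolerances $e^\gen$, $e^V$ and $e^\omega$, the closed-loop system should satisfy
\[
\lim_{t\to\infty}\nrm{P^\gen(t)+\bar P1_n}\le e^\gen,\qquad
\lim_{t\to\infty}\nrm{\hat V(t)}\le e^V,\qquad
\lim_{t\to\infty}\nrm{\hat\omega(t)}\le e^\omega .
\]
\end{objective}

\section{Secondary control with infinite consensus gain}\label{sec:known}

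The distributed controller of \cite{source} is
\begin{align}
P^\inj&=k^\omega\hat\omega-k^V\hat V,\qquad
P^\gen=-\kd\hat\omega-\frac{k^V\ki}{k^\omega}\eta,\label{eq:P}\\
\dot\eta&=\ki\hat\omega-\delta\mathcal L_c\eta,\label{eq:eta}
\end{align}
where $\mathcal L_c$ is the Laplacian of a communication graph with weights $c_{ij}$. We write $\kd$ and $\ki$ for the gains called $k^{\mathrm{droop}}$ and $k^{\mathrm{droop,I}}$ there. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The gains $k^\omega,k^V,\kd,\ki,\delta$ are positive and are the same in all areas. The MTDC grid and the communication graph are connected.
\end{assumption}

Let $\Sigma_R=\sum_{i\ge2}1/\lambda_i(\mathcal L_R)$. Theorem~4 of \cite{source} states that, in the limit $\delta\to\infty$, Objective~\ref{obj} holds with
\begin{equation}\label{eq:old}
e^\gen=\kd e^\omega=\frac{\kd\nrm P}{\kd+k^\omega}\Big(n-1+\frac{k^V}{\Vn}\Sigma_R\Big),\qquad
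e^V=\frac{k^\omega\nrm P}{(\kd+k^\omega)\Vn}\Sigma_R .
\end{equation}
The first formula is printed there with $\max_iP_i$, which we read as $\nrm P$. We quote \eqref{eq:old} only for comparison. For disturbances of mixed sign, the voltage bound needs a correction, see Section~\ref{sec:ex}.

\section{Secondary control with finite consensus gain}\label{sec:main}

In this section $\delta$ is finite. Besides \eqref{eq:eta}, we consider the modified integrator
\begin{equation}\label{eq:eta2}
\dot\eta=\ki\Big(\hat\omega-\frac{k^V}{\kd+k^\omega}\hat V\Big)-\delta\mathcal L_c\eta ,
\end{equation}
which needs no additional communication. The term in parentheses is proportional to $\kd\hat\omega+P^\inj$, which is the area control error of classical tie-line bias control \cite{kundur}. Define
\[
\kappa=\frac{k^\omega}{\kd},\qquad
\sigma=\frac{k^V(\ki)^2}{k^\omega(\kd+k^\omega)},\qquad
A=\frac{(1+\kappa)\Vn}{k^V}\mathcal L_R,\qquad
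B=\frac\delta\sigma\mathcal L_c .
\]
We express the states and the power sharing error in units of power:
\[
x=\kd\hat\omega,\qquad v=\frac{k^V}{\kappa}\hat V,\qquad u=\frac{k^V\ki}{k^\omega}\eta,\qquad g=P^\gen+\bar P1_n=\bar P1_n-x-u .
\]
With $T=\diag(m_i/\kd)$ and $D=\diag(\Vn C_i/k^V)$, the closed-loop system becomes
\begin{equation}\label{eq:cl}
\begin{aligned}
T\dot x&=P-u-(1+\kappa)x+\kappa v,\\
D\dot v&=x-v-(1+\kappa)^{-1}Av,\\
\dot u&=\sigma\big((1+\kappa)x-\nu\kappa v-Bu\big),
\end{aligned}
\end{equation}
where $\nu=0$ for \eqref{eq:eta} and $\nu=1$ for \eqref{eq:eta2}.

\subsection{Stability analysis}

The case $\nu=0$ of the next theorem is due to \cite[Theorem~3]{source}. We include its short proof, which also shows that the system matrix is nonsingular.

\begin{theorem}\label{th:stab}
Under Assumption~\ref{ass}, the system \eqref{eq:cl} with $\nu=0$ has a unique equilibrium, which is globally asymptotically stable. The same holds for $\nu=1$ if
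\begin{equation}\label{eq:cond}
\sigma m_i<\kd,\qquad i=1,\dots,n .
\end{equation}
\end{theorem}

\begin{proof}
It suffices to show that the system matrix is Hurwitz, so let $P=0$. The function $W_0=\frac12x^TTx+\frac\kappa2v^TDv$ satisfies
\[
\dot W_0\le-x^Tu-\|x\|_2^2-\kappa\|x-v\|_2^2 .
\]
For $\nu=0$, let $W=W_0+u^Tu/(2\sigma(1+\kappa))$. Then $\dot W\le-\|x\|_2^2-\kappa\|x-v\|_2^2$. A solution with $\dot W\equiv0$ has $x\equiv v\equiv0$, and hence $u\equiv0$. LaSalle's theorem gives the claim.

For $\nu=1$, let $z=u+\sigma Tx$. A similar combination of integral state and momentum is used in \cite{xi}. Since $\dot z=-\sigma(I+B)u$, the positive definite function $W=W_0+z^T(I+B)^{-1}z/(2\sigma)$ satisfies
\[
\dot W\le-\sum_{i=1}^n\Big(x_i^2+\Big(1+\frac{\sigma m_i}{\kd}\Big)x_iu_i+u_i^2\Big)-\kappa\|x-v\|_2^2 .
\]
This is negative definite by \eqref{eq:cond}.
\end{proof}

\subsection{Equilibrium analysis}

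From now on, $x,v,u,g$ denote equilibrium values. The first row of \eqref{eq:cl} gives
\begin{equation}\label{eq:xg}
x=\frac{P-u+\kappa v}{1+\kappa},\qquad g=\bar P1_n-\frac{P+\kappa u+\kappa v}{1+\kappa}.
\end{equation}
For $\nu=0$, the other two rows read $Av=(1+\kappa)(x-v)$ and $Bu=(1+\kappa)x$. Summing their entries and using \eqref{eq:xg}, we find that $x$, $v$ and $g$ have mean zero. Eliminating $x$ yields
\begin{equation}\label{eq:eq}
Av+v+u=P,\qquad Bu+u-\kappa v=P .
\end{equation}
We first bound the errors for a given pair of graphs. Let $\alpha=\chi(A)$ and $\beta=\chi(B)$.

\begin{theorem}\label{th:grid}
Let Assumption~\ref{ass} hold and let $\kappa\alpha\beta<1$. Then \eqref{eq:V}--\eqref{eq:eta} satisfies Objective~\ref{obj} with
\[
e^\gen=\frac{(1+\kappa\alpha)(1+\kappa\beta)\Delta}{(1+\kappa)(1-\kappa\alpha\beta)},\qquad
e^V=\frac{\kappa\alpha(1+\beta)\Delta}{k^V(1-\kappa\alpha\beta)},\qquad
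e^\omega=\frac{(1+\kappa\alpha)(1+\beta)\Delta}{(\kd+k^\omega)(1-\kappa\alpha\beta)} .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:res} and \eqref{eq:eq}, $\osc v\le\alpha(\Delta+\osc u)$ and $\osc u\le\beta(\Delta+\kappa\osc v)$. Hence
\[
\osc v\le\frac{\alpha(1+\beta)\Delta}{1-\kappa\alpha\beta},\qquad
\osc u\le\frac{\beta(1+\kappa\alpha)\Delta}{1-\kappa\alpha\beta}.
\]
By \eqref{eq:xg}, $(1+\kappa)\osc x\le\Delta+\osc u+\kappa\osc v$ and $(1+\kappa)\osc g\le\Delta+\kappa\osc u+\kappa\osc v$. Since $x$, $v$ and $g$ have mean zero, substitution gives the result.
\end{proof}

\begin{remark}
As $\delta\to\infty$ we have $\beta\to0$, while $\alpha<k^V\Sigma_R/((1+\kappa)\Vn)$. In this limit, Theorem~\ref{th:grid} gives \eqref{eq:old} with $n-1$ replaced by $1$ and $\nrm P$ replaced by $\Delta$. If all disturbances have the same sign, as after a loss of generation, then $\Delta\le\nrm P$ and all three bounds improve. Since $\alpha\le1$, the limiting values of $\nrm x$, $\nrm v$ and $\nrm g$ are also at most $\Delta$ on every grid.
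\end{remark}

\subsection{Worst-case analysis}

The last observation suggests that a large consensus gain might keep the errors bounded on all networks. Our main result shows that, for $\kappa\ge1$, no fixed $\delta$ does so. Fix the gains. Let $E_n^\gen$, $E_n^V$ and $E_n^\omega$ be the suprema of $\nrm g$, $\nrm v$ and $\nrm x$ for \eqref{eq:V}--\eqref{eq:eta}, taken over all connected MTDC grids and communication graphs on $n$ vertices and all $P$ with $\nrm P\le1$. The smallest tolerances for which Objective~\ref{obj} holds on this class are then $E_n^\gen$, $\kappa E_n^V/k^V$ and $E_n^\omega/\kd$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold with fixed gains, and let $E_n$ be any one of $E_n^\gen$, $E_n^V$, $E_n^\omega$. As $n\to\infty$, the following holds.
\begin{enumerate}
\item If $\kappa<1$, then $E_n\to2/(1-\kappa)$. Moreover, $E_n\le2/(1-\kappa)$ for all $n$.
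\item If $\kappa=1$, then $E_n=(1+o(1))\ln n/\ln\ln n$.
\item If $\kappa>1$, then $E_n=\Theta(n^{1/p})$, where $p>2$ is the unique solution of $M_p=1/\sqrt\kappa$.
\end{enumerate}
All three statements remain true if every line is required to have a prescribed resistance $R>0$, and every communication link a prescribed weight $c>0$.
\end{theorem}

For the upper bounds we test \eqref{eq:eq} with monotone functions of the solution. This device is standard for accretive operators \cite{bc}, and it underlies sharp $L_p$ estimates for Markov generators \cite{lp,hkv}. Power functions give no estimate at the critical exponent $p$, so we adapt the test function to the size of the solution. For the lower bounds we construct networks in which the two graphs take turns in coupling layers of growing size.

\begin{proof}
Let $\nrm P\le1$ and $N=\max\{1,\nrm v,\nrm u\}$.

\emph{Step 1: Comparison of the errors.} By Lemma~\ref{lem:res} and \eqref{eq:eq},
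\begin{equation}\label{eq:c1}
\nrm v\le1+\nrm u,\qquad\nrm u\le1+\kappa\nrm v .
\end{equation}
We also have $x=(I+\frac{A}{1+\kappa})v$ and $-g=(I+\frac B{1+\kappa})(u-\bar P1_n)$. Lemma~\ref{lem:res} and \eqref{eq:xg} therefore give
\begin{equation}\label{eq:c2}
\nrm v\le\nrm x\le\frac{1+\nrm u+\kappa\nrm v}{1+\kappa},\qquad
\nrm{u-\bar P1_n}\le\nrm g\le1+\frac{1+\kappa\nrm u+\kappa\nrm v}{1+\kappa}.
\end{equation}
If $\kappa<1$, then \eqref{eq:c1} implies $\nrm v\le2/(1-\kappa)$ and $\nrm u\le(1+\kappa)/(1-\kappa)$. Inserting these in \eqref{eq:c2} bounds $\nrm x$ and $\nrm g$ by $2/(1-\kappa)$, which is the upper bound in 1).

If $\kappa=1$, each of $\nrm x,\nrm v,\nrm g$ differs from $N$ by at most $2$. If $\kappa>1$, each lies between $(N-2)/\kappa$ and $2N+2$. For 2) and 3) it thus suffices to estimate $N$.

We will also need an energy bound. Multiply the equations \eqref{eq:eq} by $\kappa v^T$ and $u^T$, respectively, and add them. This gives $\kappa\|v\|_2^2+\|u\|_2^2\le P^T(\kappa v+u)$, so by the Cauchy--Schwarz inequality
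\begin{equation}\label{eq:l2}
\kappa\|v\|_2^2+\|u\|_2^2\le(1+\kappa)\|P\|_2^2 .
\end{equation}

\emph{Step 2: An inequality that involves neither graph.} Let $\kappa\ge1$, $s=\sqrt\kappa$ and $w=u/s$. Then
\[
Av+v+sw=P,\qquad Bw+w-sv=P/s .
\]
Let $\psi$ be positive and nondecreasing on $[0,\infty)$, and put $\phi(y)=y\psi(|y|)$. Multiply the two equations by $\phi(v)^T$ and $\phi(w)^T$, respectively, and add them. By Lemma~\ref{lem:res},
\[
\sum_{i=1}^n\Big(v_i\phi(v_i)+w_i\phi(w_i)+sv_iw_i\big(\psi(|v_i|)-\psi(|w_i|)\big)-|\phi(v_i)|-|\phi(w_i)|\Big)\le0 .
\]
Put $a_i=\max\{|v_i|,|w_i|\}$ and $b_i=\min\{|v_i|,|w_i|\}$. The mixed term is at least $-sa_ib_i(\psi(a_i)-\psi(b_i))$. Hence
\begin{equation}\label{eq:key}
\sum_{i=1}^n\Phi(a_i,b_i)\le0,\qquad
\Phi(a,b)=\phi(a)(a-sb-1)+\phi(b)(b+sa-1).
\end{equation}

\emph{Step 3: Upper bound for $\kappa=1$.} Take $\psi(y)=\Gamma(\max\{y,2\})$, where $\Gamma$ is the gamma function. Then $\phi(y)=\Gamma(y+1)$ for $y\ge2$. Let $0\le b\le a$. If $a<4$, then $\Phi(a,b)\ge-2\phi(4)=-48$. If $a\ge4$, then
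\[
\Phi(a,b)\ge
\begin{cases}
\Gamma(a+1),&b\le a-2,\\
(2a-3)\Gamma(a-1),&a-2\le b\le a-1,\\
(2a-2)\Gamma(a)-\Gamma(a+1),&a-1\le b\le a,
\end{cases}
\]
and each of these is at least $\Gamma(a)$. By \eqref{eq:key}, either $N<4$ or $\Gamma(N)\le48n$. Stirling's formula gives $N\le(1+o(1))\ln n/\ln\ln n$.

\emph{Step 4: Upper bound for $\kappa>1$.} For $\tau,\theta\in[0,1]$, define
\[
\Psi(\tau,\theta)=1-s\tau+\tau(s+\tau)\big(\tau+\theta(1-\tau)\big)^{p-2}.
\]
Since $sM_p=1$, we have $\Psi(\tau,0)\ge0$. Also, $\Psi(\tau,1)=1+\tau^2$. We claim that
\begin{equation}\label{eq:Psi}
\Psi(\tau,\theta)\ge\epsilon\theta,\qquad\Psi(\tau,\tau)\ge\frac\epsilon{2s},\qquad\text{where }\epsilon=\tfrac12(2s)^{-|p-3|}.
\end{equation}
If $\tau\le1/(2s)$, both follow from $\Psi\ge1/2$. Otherwise $\tau+\theta(1-\tau)$ lies in $[1/(2s),1]$. For fixed $\tau$, the minimum of the nonnegative derivative $\partial\Psi/\partial\theta$ is then at least $\epsilon$ times its maximum. Therefore
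\[
\Psi(\tau,\theta)\ge\Psi(\tau,0)+\epsilon\theta\big(\Psi(\tau,1)-\Psi(\tau,0)\big)\ge\epsilon\theta\,\Psi(\tau,1)\ge\epsilon\theta .
\]
Taking $\theta=\tau>1/(2s)$ completes the proof of \eqref{eq:Psi}.

Let $a_*=\max_ia_i$ and $Q=4/\epsilon$, and choose
\[
\psi=h^{p-2},\qquad h(y)=Q+\min\{y,a_*/2\}.
\]
Note that $\Phi(0,0)=0$. Let $a>0$ and $b=\tau a$ with $\tau\in[0,1]$. Since $\phi(b)=\phi(a)\tau(h(b)/h(a))^{p-2}\le\phi(a)$, we have for $\theta\in[0,1]$
\begin{equation}\label{eq:impl}
\frac{h(b)}{h(a)}\ge\tau+\theta(1-\tau)\quad\Longrightarrow\quad\Phi(a,b)\ge\phi(a)\big(a\Psi(\tau,\theta)-2\big).
\end{equation}
By concavity, $h(b)\ge\tau h(a)+(1-\tau)Q$, so \eqref{eq:impl} applies with $\theta=Q/(Q+a)$. If $a\ge Q$, then $a\Psi(\tau,\theta)\ge\epsilon Q/2=2$, and $\Phi(a,b)\ge0$. If $a<Q$, then $\Phi(a,b)\ge-2\phi(Q)\ge-(2Q)^{p-1}$. Thus every term in \eqref{eq:key} is at least $-(2Q)^{p-1}$.

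Now consider a terminal with $a=a_*$, and suppose that $a_*\ge2sQ$. Here $h(b)/h(a)\ge\min\{2\tau,1\}\ge\tau+\tau(1-\tau)$, so \eqref{eq:impl} applies with $\theta=\tau$. By \eqref{eq:Psi},
\[
\Phi(a_*,b)\ge\phi(a_*)\Big(\frac{2a_*}{sQ}-2\Big)\ge\frac{a_*\phi(a_*)}{sQ}\ge\frac{a_*^p}{2^{p-2}sQ}.
\]
Then \eqref{eq:key} gives $a_*^p\le2^{2p-3}sQ^pn$. Whether or not $a_*\ge2sQ$, we conclude that $a_*\le4sQn^{1/p}$. Since $N\le\max\{1,sa_*\}$,
\[
N\le32\,\kappa\,(4\kappa)^{|p-3|/2}\,n^{1/p}.
\]

\emph{Step 5: Layered networks.} For the lower bounds, all lines have resistance $R$ and all links have weight $c$. Let $r>1$, and take disjoint sets of vertices $S_0,\dots,S_K$, called layers, of sizes $n_k=\lceil r^k\rceil$. A \emph{bundle} between two layers is a nonempty bipartite graph in which vertices of the same layer have the same degree. The two graphs are built as follows.
\begin{itemize}
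\item Both graphs contain a path through each layer.
\item For even $k<K$, the layers $S_k$ and $S_{k+1}$ are joined by a bundle in the MTDC grid, and by a single edge in the communication graph. For odd $k<K$, the roles are exchanged.
\item In both graphs, any remaining vertices form a path attached to one vertex of $S_K$.
\end{itemize}
Both graphs are connected. Let $\av zk$ denote the mean of $z$ over $S_k$, and put $\pi_k=\av Pk$. Let $G_k$ be the total weight of the $k$th bundle in $A$ or $B$. Since degrees within a layer are equal, the total flow through this bundle is
\[
F_k=G_k\big(\av vk-\av v{k+1}\big)\quad(k\text{ even}),\qquad
F_k=G_k\big(\av uk-\av u{k+1}\big)\quad(k\text{ odd}).
\]
Put $F_{-1}=0$. When $Av$ or $Bu$ is summed over a layer, the edges inside the layer cancel, and a single edge leaving it contributes $O(N)$. For $0\le k\le K-1$ we obtain
\begin{equation}\label{eq:flow}
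\begin{aligned}
n_k\av{Av}k&=F_k+O(N),& n_k\av{Bu}k&=-F_{k-1}+O(N)&&(k\text{ even}),\\
n_k\av{Bu}k&=F_k+O(N),& n_k\av{Av}k&=-F_{k-1}+O(N)&&(k\text{ odd}).
\end{aligned}
\end{equation}
By \eqref{eq:eq}, $\nrm{Av}$ and $\nrm{Bu}$ are $O(N)$, so $F_k=O(n_kN)$. In this step and the next, the implied constants depend only on the gains, $\Vn$, $R$ and $c$.

\emph{Step 6: Lower bounds for $\kappa\le1$.} Let $r\ge2$ be an integer, let $K=2\ell+1$, and take complete bipartite bundles. Then $G_k$ is proportional to $n_kn_{k+1}$, so both $F_k/G_k$ and $F_k/n_{k+1}$ are $O(N/r)$. Average over $S_{k+1}$ the first equation in \eqref{eq:eq} if $k$ is even, and the second if $k$ is odd. By \eqref{eq:flow}, for $0\le k\le2\ell-1$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\av vk&=\pi_{k+1}-\av u{k+1}+O(N/r)&&(k\text{ even}),\\
\av uk&=\pi_{k+1}+\kappa\av v{k+1}+O(N/r)&&(k\text{ odd}).
\end{aligned}
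\end{equation}
For $0\le j<\ell$, let $P$ equal $(-1)^j$ on $S_{2j+1}$ and $-(-1)^j$ on $S_{2j+2}$. Iterating \eqref{eq:chain} gives
\begin{equation}\label{eq:iter}
\av v0=2\sum_{j=0}^{\ell-1}\kappa^j+(-\kappa)^\ell\av v{2\ell}+O(\ell N/r).
\end{equation}

If $\kappa<1$, let $P$ equal $1$ at all other vertices. Then $N\le2/(1-\kappa)$ by Step~1, and $\bar P\to1$ as $n\to\infty$ with $r$ and $\ell$ fixed. By \eqref{eq:c2} and \eqref{eq:chain},
\[
\nrm x\ge\nrm v\ge\av v0,\qquad
\nrm g\ge\bar P-\av u1=\av v0+\bar P-1+O(N/r).
\]
Let $n\to\infty$, then $r\to\infty$, and then $\ell\to\infty$. By \eqref{eq:iter}, $\liminf_nE_n\ge2/(1-\kappa)$, which proves 1).

If $\kappa=1$, let $P$ vanish at all other vertices. Then $\|P\|_2^2\le2n_{2\ell}$, so $|\av v{2\ell}|\le2$ by \eqref{eq:l2}. Now \eqref{eq:iter} gives $N(1+O(\ell/r))\ge2\ell-2$. Take $r=\lceil\ln n\rceil$, and let $\ell$ be the largest integer with $2r^{2\ell+1}\le n$. Then $2\ell=(1+o(1))\ln n/\ln\ln n$ and $\ell/r\to0$, which proves 2).

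\emph{Step 7: Lower bound for $\kappa>1$.} Let $\rho_k=(1+\kappa)/G_k+1/n_k+1/n_{k+1}$. We consider any fixed $r>1$ and choice of bundles for which there are $d_0,d_1>0$ and $\tau\in(0,1)$ with
\begin{equation}\label{eq:hyp}
r^{k+1}\rho_k=d_{k\bmod2}+O(r^{-k}),\qquad\sqrt\kappa\,(r\tau-1/\tau)=\sqrt{d_0d_1}.
\end{equation}
We will show that, for all large $n$, some $K$ and $P$ give
\begin{equation}\label{eq:low}
N=\Omega\big(n^{\log_r(1/\tau)}\big).
\end{equation}
The implied constants may now also depend on the data in \eqref{eq:hyp}, but not on $n$, $k$, $K$, or the integers $J$ and $\ell$ below. Note that \eqref{eq:hyp} implies $\tau\sqrt r>1$, and hence $r\tau>1$.

By \eqref{eq:eq}, $(1+\kappa)v=Bu-Av$ and $(1+\kappa)(u-P)=-\kappa Av-Bu$. Thus \eqref{eq:flow} gives, up to errors $O(N/n_k)$,
\[
(1+\kappa)\av vk=(-1)^{k+1}\frac{F_{k-1}+F_k}{n_k},\qquad
(1+\kappa)\big(\av uk-\pi_k\big)=
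\begin{cases}(F_{k-1}-\kappa F_k)/n_k,&k\text{ even},\\(\kappa F_{k-1}-F_k)/n_k,&k\text{ odd}.\end{cases}
\]
Insert these expressions in the definition of $F_k$, and put $y_k=F_k/r^k=O(N)$. Since $r^k/n_k=1+O(r^{-k})$, we obtain for $1\le k\le K-2$
\begin{align*}
d_0y_k+(y_{k-1}+ry_{k+1})&=O(Nr^{-k})&&(k\text{ even}),\\
d_1y_k-\kappa(y_{k-1}+ry_{k+1})&=r(1+\kappa)(\pi_k-\pi_{k+1})+O(Nr^{-k})&&(k\text{ odd}).
\end{align*}
Let $\mu=d_0r(1+\kappa)/\kappa$. Eliminating the variables with even index yields, for odd $k$ with $3\le k\le K-3$,
\[
y_{k-2}+\big(2r+d_0d_1/\kappa\big)y_k+r^2y_{k+2}=\mu(\pi_k-\pi_{k+1})+O(Nr^{-k}).
\]
By \eqref{eq:hyp}, the middle coefficient equals $r^2\tau^2+\tau^{-2}$. With $q_k=y_{k-2}+r^2\tau^2y_k$, the recursion becomes
\begin{equation}\label{eq:q}
q_k+\tau^{-2}q_{k+2}=\mu(\pi_k-\pi_{k+1})+O(Nr^{-k}).
\end{equation}

Let $J\ge3$ be odd and $\ell\ge2$ even, with $J+\ell\le K-1$. Let $P$ equal $1$ on $S_0,\dots,S_J$ and $0$ elsewhere. Multiply \eqref{eq:q} by $(-1)^{(k-3)/2}\tau^{-k}$ and sum over $k=3,5,\dots,J+\ell-2$. The left side telescopes, and the disturbance contributes only at $k=J$. Since $q_3=O(N)$ and $\sum_k(r\tau)^{-k}<\infty$,
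\[
\mu\tau^{-J}\le\tau^{-J-\ell}|q_{J+\ell}|+O(N).
\]
By \eqref{eq:eq} and \eqref{eq:l2}, $\|Bu\|_2=O(\|P\|_2)=O(r^{J/2})$. For odd $k\le K-1$, \eqref{eq:flow} and the Cauchy--Schwarz inequality then give $y_k=O(r^{(J-k)/2})+O(Nr^{-k})$. Consequently
\[
\mu\tau^{-J}\le\tau^{-J}\,O\big((\tau\sqrt r)^{-\ell}\big)+O(N).
\]
Fix $\ell$, independently of $n$, so large that the first term on the right is at most $\mu\tau^{-J}/2$. Then $N=\Omega(\tau^{-J})$. Given a large $n$, take $K$ maximal with $\sum_{k\le K}n_k\le n$, and take $J$ as large as allowed. Then $r^J=\Omega(n)$, and \eqref{eq:low} follows.

Finally, let $\tau\in(0,1)$ attain the maximum in \eqref{eq:Mp}, let $r=\tau^{-p}$, and take complete bipartite bundles. Then $1/G_k=O(r^{-2k})$, so the first condition in \eqref{eq:hyp} holds with $d_0=d_1=1+r$. The second holds because
\[
\sqrt\kappa\,(r\tau-1/\tau)=r\sqrt\kappa\,(\tau-\tau^{p-1})=r(1+\tau^p)=1+r .
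\]
Since $\log_r(1/\tau)=1/p$, this proves 3).
\end{proof}

The extremal networks above are dense. Polynomial growth also occurs on sparse networks of identical lines, if $\kappa$ is large enough.

\begin{theorem}\label{th:sparse}
Let Assumption~\ref{ass} hold with fixed gains. Fix $R,c>0$ and an integer $r\ge2$, and put
\[
d_0=1+r+\frac{k^VR}{\Vn},\qquad d_1=1+r+\frac{(1+\kappa)\sigma}{\delta c}.
\]
Suppose that $d_0d_1<\kappa(r-1)^2$, and let $\tau\in(0,1)$ solve $\sqrt\kappa\,(r\tau-1/\tau)=\sqrt{d_0d_1}$. Then, for all large $n$, there are an MTDC grid with all resistances $R$, a communication graph with all weights $c$, both of maximum degree at most $r+3$, and a disturbance $P\in\{0,1\}^n$ with the following property. At the equilibrium of \eqref{eq:V}--\eqref{eq:eta}, each of $\nrm g$, $\nrm v$, $\nrm x$ is $\Omega(n^{\log_r(1/\tau)})$.
\end{theorem}

\begin{proof}
In Step~5, let each bundle consist of disjoint stars, joining each vertex of $S_k$ to $r$ vertices of $S_{k+1}$. All degrees are then at most $r+3$. The $k$th bundle has $r^{k+1}$ edges, so $r^{k+1}\rho_k=d_{k\bmod2}$. Thus \eqref{eq:hyp} holds, and the claim follows from \eqref{eq:low} and Step~1.
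\end{proof}

\begin{remark}
The growth is caused by the mismatch between the two graphs. Suppose that $B=\zeta A$ for some $\zeta>0$, and divide the second equation in \eqref{eq:eq} by $\zeta$. The coefficient matrix is then $I_2\otimes A+Z\otimes I$, where $Z=\left[\begin{smallmatrix}1&1\\-\kappa/\zeta&1/\zeta\end{smallmatrix}\right]$ has positive trace and determinant. Its inverse is $\int_0^\infty e^{-tZ}\otimes e^{-tA}\,dt$. Since $e^{-tA}$ is stochastic, $N$ is bounded in terms of $\kappa$ and $\zeta$ alone.
\end{remark}

\begin{remark}
The upper bounds in Theorem~\ref{th:main} extend to the exact power--current relation if all nominal voltages equal $\Vn$. They then hold at every equilibrium with $V_i=\Vn+\hat V_i\ge\Vn/2$ for all $i$. Indeed, the only change in \eqref{eq:xg} and \eqref{eq:eq} is that $(Av)_i$ is multiplied by $V_i/\Vn$. Evaluating at the extreme entries of $v$ still gives \eqref{eq:c1}. Step~2 also remains valid, because $V_i\phi(v_i)$ is a nondecreasing function of $v_i$ in this range. We make no claim about existence or stability of these equilibria.
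\end{remark}

\subsection{Analysis of the modified controller}

The term $\kappa v$ in \eqref{eq:eq} closes a loop through the two graphs. The integrator \eqref{eq:eta2} cancels this term.

\begin{theorem}\label{th:mod}
Let Assumption~\ref{ass} and \eqref{eq:cond} hold. For every $\kappa>0$ and $\delta>0$, the system \eqref{eq:V}--\eqref{eq:P}, \eqref{eq:eta2} satisfies Objective~\ref{obj} with
\[
e^\gen=(1+\beta)\Delta\le2\Delta,\qquad e^V=\kappa\Delta/k^V,\qquad e^\omega=\Delta/\kd ,
\]
and its equilibrium satisfies $1_n^T\hat\omega=1_n^T\hat V=0$. Furthermore, suppose that some steady state of \eqref{eq:V}, \eqref{eq:w}, with the same $P$ and arbitrary inputs, has power sharing error at most $e_*^\gen$ and voltage error at most $e_*^V$. Then
\begin{equation}\label{eq:oracle}
\max\{\nrm g,\nrm v,\nrm x\}\le e_*^\gen+\frac{2k^V}{1+\kappa}e_*^V+\Big(2\beta+\frac1{1+\kappa}\Big)\Delta .
\end{equation}
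\end{theorem}

\begin{proof}
Convergence follows from Theorem~\ref{th:stab}. For $\nu=1$, the equilibrium of \eqref{eq:cl} is given by \eqref{eq:xg} and
\[
u=(I+B)^{-1}P,\qquad v=(I+A)^{-1}(P-u).
\]
By Lemma~\ref{lem:res}, $u$ has mean $\bar P$, so $v$ and $x$ have mean zero. The same lemma gives $\nrm{u-\bar P1_n}\le\beta\Delta$, and shows that each $u_i$ is a convex combination of the entries of $P$. Hence $\nrm v\le\nrm{P-u}\le\Delta$ and $\nrm x\le\Delta$. Moreover, $\nrm g\le\nrm x+\nrm{u-\bar P1_n}\le(1+\beta)\Delta$.

Let $\hat V_*$ and $g_*$ be the errors of the other steady state. By \eqref{eq:V} and \eqref{eq:w},
\[
P-\bar P1_n=\frac{k^V}{1+\kappa}A\hat V_*-g_* .
\]
The matrix $(I+A)^{-1}A=I-(I+A)^{-1}$ has induced $\infty$-norm at most $2$. Therefore
\[
\nrm v\le e_*^\gen+\frac{2k^V}{1+\kappa}e_*^V+\beta\Delta .
\]
By \eqref{eq:xg}, both $\nrm x$ and $\nrm g$ are at most $\Delta/(1+\kappa)+\beta\Delta+\nrm v$, which gives \eqref{eq:oracle}.
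\end{proof}

\begin{remark}
The proof of \eqref{eq:oracle} is the usual comparison of a resolvent with a $K$-functional \cite{lunardi}. Suppose that $e_*^\gen,e_*^V>0$, and choose $k^V=\kappa e_*^\gen/e_*^V$. As $\kappa\to\infty$ and $\beta\to0$, with $\ki$ small enough for \eqref{eq:cond}, the power sharing and voltage errors are at most $(3+o(1))e_*^\gen$ and $(3+o(1))e_*^V$. The frequency error $\nrm x/\kd$ can be made arbitrarily small by increasing $\kd$ at fixed $\kappa$. Thus any positive tolerances that some controller meets in steady state can be met to within a factor close to $3$.
\end{remark}

\section{Examples}\label{sec:ex}

In this section we evaluate the results on the model of Section~\ref{sec:model}, with $\Vn=1$. The first two examples use the gains from the simulations in \cite{source}, namely $k^\omega=9000$, $k^V=110$, $\kd=8$, $\ki=10$ and $\delta=5$, together with unit communication weights. Thus $\kappa=1125$.

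Consider first the six-terminal grid of \cite{source}, with any connected communication graph. The sum $\sum_{i\ge2}1/\lambda_i$ equals $1/n$ times the sum of the effective resistances between all pairs of vertices \cite{gm}. Bounding these by shortest-path lengths gives $\Sigma_R<0.3$ and $\sum_{i\ge2}1/\lambda_i(\mathcal L_c)\le35/6$. Hence $\kappa\alpha<33$, $\kappa\beta<0.18$ and $\kappa\alpha\beta<0.006$. For a loss of $0.2$~p.u.\ in one area, Theorem~\ref{th:grid} guarantees a power sharing error below $0.0072$~p.u.\ at the finite gain $\delta=5$.

On large networks the same gains behave differently. Solving $M_p=1/\sqrt{1125}$ numerically gives the worst-case exponent $1/p\approx0.48$. With $R=0.0586$, the smallest resistance in the six-terminal grid, and $r=2$, Theorem~\ref{th:sparse} gives $\tau\approx0.748$. The errors can thus grow faster than $n^{0.41}$ on graphs of degree at most five. For the modified controller, \eqref{eq:cond} holds whenever all $m_i\le5.8\times10^4$, and the errors then stay bounded.

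For some gains the exponent is available in closed form. The substitution $\xi=1/\tau-\tau$ gives $M_4=\max_{\xi\ge0}\xi/(\xi^2+2)=1/\sqrt8$. If $k^\omega=8\kd$, the worst-case errors are therefore $\Theta(n^{1/4})$.

Next we show that $\Delta$ cannot be replaced by $\nrm P$ in the voltage bound. Take a path with $R_{12}=1$, $R_{23}=1/4$ and $P=[1,-1,-1]^T$, so that $\Sigma_R=5/6$. As $\delta\to\infty$ and then $k^V\to0$, the vector $(1+\kappa)\hat V/\kappa$ tends to the zero-mean solution of $\mathcal L_Rz=P-\bar P1_n$. This solution has $z_1=17/18>5/6$, so the voltage bound in \eqref{eq:old} fails for small $k^V$. By Theorem~\ref{th:grid} and $\Delta\le2\nrm P$, it becomes valid when multiplied by $2$.

Finally, consider a path of unit resistances with $n$ even, and let $P$ equal $1$ on the first half and $-1$ on the second. Exact power sharing, the aim of \cite{coord,journal}, forces the flow $\min\{k,n-k\}$ through the $k$th line. Hence $\nrm{\hat V}\ge n^2/8$, whichever controller is used. Theorem~\ref{th:mod} instead gives $\nrm{\hat V}\le2\kappa/k^V$ for all $n$, at the price of inexact sharing.

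\section{Discussion and Conclusions}\label{sec:concl}

We have determined the worst-case static errors of the distributed secondary controller of \cite{source}, for the linearized model with uniform gains and any finite consensus gain. The errors are bounded over all pairs of connected graphs exactly when the converter frequency gain is smaller than the generator droop gain. They grow like $\ln n/\ln\ln n$ at equality, and like an explicit power of $n$ beyond it. Making the communication weights proportional to the line conductances removes the growth. So does integrating the area control error, under a local condition on the integral gain. The lower bounds are asymptotic, and for small, stiff grids Theorem~\ref{th:grid} is the more informative result. The exact exponent for graphs of bounded degree with identical lines remains open, as do the corresponding questions for non-uniform gains and for transient errors.

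\end{document}
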